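# Sharp forecasting horizons for the multiply-periodic Poisson intensity function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmers, Mangku and Zitikis estimated a Poisson intensity that is the product of two periodic factors with known, commensurable periods. We determine how far ahead a product of $d$ periodic factors of unknown shapes can be forecast from one realization in $[0,n]$, when the periods are arbitrary points of given compact intervals and $q$ of them are unknown. Suppose that $d+q\ge2$ and that the logarithms of the factors are uniformly bounded and have uniformly bounded variation over a period. Then a forecast on $[0,Hn]$ that is consistent in mean square, uniformly over shapes and periods, exists if and only if $H=o(n^{1/(2(d+q-1))})$. With two unknown periods the horizon is thus $n^{7/6}$, against $n^{3/2}$ for a single cycle. If the logarithms lie in a Hölder ball of order $\beta\ge1$ and $1\le H\le n$, the minimax average squared error at confidence level $1-1/n$ has the exact order
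$$\min\Big\{1,\ \Big(\frac{H^{2(d-1)}}{n}\Big)^{2\beta/(2\beta+1)}+\frac{H^{2(d+q-1)}\log n}{n}\Big\}.$$
One estimator attains this order for all such $H$. At the same confidence level it is also optimal in the supremum norm, and it adapts to the number of periods that are nearly in resonance.

*Keywords and phrases:* Poisson process, multiply-periodic intensity function, unknown periods, forecasting horizon, resonance, non-parametric estimation, minimax rate.

## 1 Introduction and the model

Periodic Poisson models are often fitted to past events in order to assess future ones. A leading example is the hurricane model of Garrido and Lu (2004) and Lu and Garrido (2005), in which a seasonal intensity is multiplied by a slower climatic cycle. Helmers, Mangku and Zitikis (2007) constructed a non-parametric estimator for this model. They assumed that both periods are known, that the long one is a multiple of the short one, and that the long-term factor is a step function. They also pointed to unknown periods and to products of more factors as directions for further work.

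Under their assumptions the future repeats the past, so an estimator is also a forecast for all times. This changes once the periods may be arbitrary. The product is then usually not periodic, and cycles that cancel throughout the record may reinforce each other later. We ask how far beyond the record the intensity can be forecast, and how accurately.

A single unknown period is well understood; see Vere-Jones (1982) and Helmers, Mangku and Zitikis (2003, 2005), and Helmers and Mangku (2012) for prediction of the next event. For a smooth, non-constant shape the period can be estimated at the rate $n^{-3/2}$ from a window of length $n$, which suggests the horizon $n^{3/2}$. Hall and Yin (2003) and Gassiat and Lévy-Leduc (2006) treat sums of periodic functions with fixed, identifiable periods. Shao and Lii (2011) and Chen, Lee and Negahban (2019) estimate Poisson intensities made of finitely many separated sinusoids. Ostrovskii (2024) denoises sums of sinusoids without any separation.

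Beyond the window, the available bounds are deterministic. Turán-type inequalities control the growth of a sum of $k$ exponentials (Nazarov, 1994; Zhang, 2026), but their exponent increases with $k$, and a factor of unknown shape has infinitely many harmonics. Closest to our results is the theory of super-resolution, where a cluster of $r$ unknown frequencies amplifies errors with the exponent $2r-1$ (see Donoho, 1992, and Batenkov, Goldman and Yomdin, 2021). That exponent reappears below, and our lower bounds adapt the finite-difference examples of that theory. We shall see, however, that in mean square only a parametric part of the error need suffer this amplification. The non-parametric part can be made to behave as if all periods were known.

We now specify the model. A Poisson process $X$ is observed in the window $W_n=[0,n]$. Its intensity is
$$\lambda(t)=\prod_{j=1}^d\exp\{g_j(t/\tau_j)\}, \tag{1.1}$$
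where the shapes $g_j$ are unknown functions of period 1. The vector $\tau$ lies in a given product $\mathcal T$ of $d$ compact subintervals of $(0,\infty)$, each of positive length. The periods $\tau_1,\dots,\tau_q$ are unknown and the others are known, where $0\le q\le d$. Periods need not be minimal, and factors may be constant. A *forecast* is any function, possibly randomized, computed from the observations and the known periods.

We use two kinds of shape classes, with a fixed $L>0$. For $\beta\ge1$ and $k=\lceil\beta\rceil-1$, the class $\Sigma_\beta$ consists of the shapes whose derivatives of orders $0,\dots,k$ are bounded by $L$ and which satisfy $|g^{(k)}(x)-g^{(k)}(y)|\le L|x-y|^{\beta-k}$. The class $\Sigma_{BV}$ consists of the shapes that are bounded by $L$ and have variation at most $L$ over a period. Thus $\Sigma_\beta\subset\Sigma_1\subset\Sigma_{BV}$, and $\Sigma_{BV}$ admits step-wise long-term factors.

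The arithmetic of the periods enters through the set of harmonics
$$\Lambda_K(\tau)=\{k/\tau_j:\ k\in\mathbb Z,\ 1\le j\le d\}\cap[-K,K].$$
The *resonance order* $r_n(\tau)$ is the largest number of distinct points of $\Lambda_{n^{1/3}}(\tau)$ in a closed interval of length $1/n$. It is a relative of Donoho's Rayleigh index, and $1\le r_n(\tau)\le d$ for large $n$. For $1\le r\le d$, let $\mathcal F_n(\Sigma,r)$ be the model (1.1) with all $g_j\in\Sigma$ and $r_n(\tau)\le r$. Suprema over this model range over the known periods too. Put
$$a=r-1,\qquad b=r-1+\min(r,q). \tag{1.2}$$
The choice $r=d$ imposes no arithmetic condition and gives $a=d-1$ and $b=d+q-1$.

Section 2 describes the estimator and Section 3 states the results. The lemmas are collected in Section 4, and the theorems are proved in Section 5.

## 2 Constructing an estimator

For an interval $J$, write $\|u\|_J^2=|J|^{-1}\int_J|u|^2$. A norm or inner product without a subscript refers to $I=[n/3,2n/3]$. Let $f=\log\lambda$, $f_{\theta,g}(t)=\sum_jg_j(t/\theta_j)$ and $e_\nu(t)=\exp(2\pi\mathrm i\nu t)$. Unless otherwise indicated, the positive constants $c,C$ and the meaning of "large $n$" depend only on $d,\mathcal T,L$ and $\beta$.

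Divide the set of $\theta\in\mathcal T$ that agree with the known periods into $O(n^{5q})$ cells of diameter at most $n^{-5}$. From each cell choose a point minimizing $r_n$, and call the resulting grid $\Theta_n$. By random thinning, split $X$ into independent Poisson processes $X_0,X_1,X_2$, each of intensity $\lambda/3$.

We first turn the product into a sum. The shape class $\Sigma$ contains an $n^{-1/3}$-net in $L^2[0,1]$ with at most $\exp(Cn^{1/3})$ elements. This follows from the entropy bound $C/\epsilon$ for bounded monotone functions (van der Vaart and Wellner, 1996, Theorem 2.7.5). Let the pilot estimator $\tilde f$ maximize
$$6\int_0^ne^{u}\,dX_0-\int_0^ne^{2u}\,dt$$
over all $u=f_{\theta,g}$ with $\theta\in\Theta_n$ and shapes in this net.

Fix an even Schwartz function $\phi$ whose Fourier transform takes values in $[0,1]$, equals 1 near the origin and vanishes outside $[-1,1]$. Put $\phi_K(t)=K\phi(Kt)$ and $u_K=\phi_K*u$, where $K$ runs through $\mathcal K_n=\{1,2,4,\dots\}\cap[1,n^{1/3}]$. Since $\lambda e^{-\tilde f}+\tilde f-1\approx f$, we regard
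$$Y_{i,K}(t)=\int_0^n\phi_K(t-s)\big\{3e^{-\tilde f(s)}X_i(ds)+(\tilde f(s)-1)\,ds\big\},\qquad t\in I,\ i=1,2, \tag{2.3}$$
as two noisy copies of $f_K$.

Let $V_{\theta,K}$ be the space of real trigonometric polynomials with frequencies in $\Lambda_K(\theta)$. Its dimension is at most $CK$, and $f_K\in V_{\tau,K}$. We view it as a subspace of $L^2(I)$, with orthogonal projection $P_{\theta,K}$. Its elements extend uniquely to the real line.

A fit in $V_{\theta,K}$ has squared error about $K/n$ on $I$. On $[0,Hn]$ this error can grow by the factor $H^{2a}$ if $\theta=\tau$, and by $H^{2b}$ otherwise. To avoid the product $H^{2b}K/n$, we use $Y_{1,K}$ to find directions in which a wrong $\theta$ would show, and we check only these directions with $Y_{2,K}$.

For $\theta,\theta'\in\Theta_n$, fix an orthonormal basis $(v_i)$ of $V_{\theta',K}$ that diagonalizes the quadratic form $\|v-P_{\theta,K}v\|^2$. The residuals $w_i=v_i-P_{\theta,K}v_i$ are then orthogonal. Their norms $s_i$ are the sines of the principal angles. Let $\mathcal Z_K$ consist of the following functions, for all $\theta,\theta'\in\Theta_n$:

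- for each power of two $\eta\in[n^{-d}/2,1]$, the function
$$z=\sum_i\frac{\eta^2}{\max(\eta^2,s_i^2)}\,\langle Y_{1,K},v_i\rangle\,w_i; \tag{2.4}$$
- for each $t\in n^{-1}\mathbb Z\cap[0,n^2]$, the function $z\in V_{\theta,K}+V_{\theta',K}$ such that $\langle v,z\rangle=v(t)$ for all $v$ in that space.

With a sufficiently large constant $C_0$, put
$$\delta_K=C_0\sqrt{(K+\log n)/n},\qquad\epsilon_n=C_0\sqrt{(\log n)/n}.$$
Now let $\Sigma=\Sigma_\beta$, and fix a finite subset of $\Sigma_\beta$ that is an $n^{-3}$-net in the supremum norm. A *candidate* is a function $u=f_{\theta,g}$ with $\theta\in\Theta_n$ and shapes in this subset. It is *accepted* if, for all $K\in\mathcal K_n$ and $z\in\mathcal Z_K$,
$$\|P_{\theta,K}(Y_{1,K}-u_K)\|\le\delta_K,\qquad|\langle Y_{2,K}-u_K,z\rangle|\le\epsilon_n\|z\|. \tag{2.5}$$
Our estimator is $\widehat\lambda_n=e^u$, where $u$ is an accepted candidate with the smallest $r_n(\theta)$. If none is accepted, put $\widehat\lambda_n=1$.

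The estimator uses $\beta$ and $L$, but neither $H$ nor $r$. It is defined by a finite search, and we make no claim of computational efficiency. Estimation by testing goes back to Le Cam and Birgé (see Birgé, 2006). Learning a test direction from part of the sample is also a known device (see Kim and Ramdas, 2024). It is the weighting in (2.4) that separates the exponents $a$ and $b$.

## 3 Statistical properties

We begin with consistency. The assumption $b\ge1$ below excludes only known, non-resonant periods.

**Theorem 3.1** *Let $\Sigma$ be $\Sigma_{BV}$, or $\Sigma_\beta$ with $\beta\ge1$. Let $b\ge1$ and $H_n\ge1$. Forecasts $\check\lambda_n$ satisfying*
$$\sup_{\mathcal F_n(\Sigma,r)}\mathbf E\big[\|\check\lambda_n-\lambda\|^2_{[0,nH_n]}\big]\to0$$
*exist if and only if $H_n=o(n^{1/(2b)})$.*

Hence the worst-case forecasting horizon is $n^{1+1/(2b)}$. Some cases are listed below.

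| Periods | Horizon |
|---|---|
| any $d$, unknown, resonance order 1 | $n^{3/2}$ |
| $d=2$, arbitrary, both known | $n^{3/2}$ |
| $d=2$, arbitrary, one known | $n^{5/4}$ |
| $d=2$, arbitrary, both unknown | $n^{7/6}$ |
| any $d$, arbitrary, all unknown | $n^{1+1/(4d-2)}$ |

Smoothness does not affect the horizon, but it does affect the accuracy. Define
$$\rho_n(H,x)=\min\Big\{1,\Big(\frac{H^{2a}}n\Big)^{\frac{2\beta}{2\beta+1}}+\frac{xH^{2b}}n\Big\},\qquad\psi_n(H,x)=\min\Big\{1,\Big(\frac{xH^{2b}}n\Big)^{\frac{2\beta}{2\beta+1}}\Big\}. \tag{3.6}$$

**Theorem 3.2** *Let $\beta\ge1$ and let $n$ be large. For every $r$ and every $\lambda\in\mathcal F_n(\Sigma_\beta,r)$, with probability at least $1-1/n$, we have simultaneously for all $1\le H\le n$ that*
$$\|\widehat\lambda_n-\lambda\|^2_{[0,Hn]}\le C\rho_n(H,\log n),\qquad\sup_{[0,Hn]}|\widehat\lambda_n-\lambda|^2\le C\psi_n(H,\log n). \tag{3.7}$$

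At this confidence level neither bound can be improved in order, even by a forecast designed for given $H$ and $r$.

**Theorem 3.3** *Let $\beta\ge1$ and let $n$ be large. For every $r$, every $H\ge1$ and every forecast $\check\lambda$,*
$$\sup\mathbf P\big[\|\check\lambda-\lambda\|^2_{[0,Hn]}\ge c\rho_n(H,\log n)\big]>\frac1n,\qquad\sup\mathbf P\big[|\check\lambda(Hn)-\lambda(Hn)|^2\ge c\psi_n(H,\log n)\big]>\frac1n,$$
*where the suprema are over $\mathcal F_n(\Sigma_\beta,r)$. The maximal expectations of the two losses are at least $c\rho_n(H,1)$ and $c\psi_n(H,1)$, respectively.*

To illustrate, take two arbitrary unknown periods, $\beta=2$ and $H=n^\gamma$. The optimal average squared error is of order $n^{-(4/5)(1-2\gamma)}$ for $0\le\gamma<1/22$, the same as with known periods. It is of order $n^{-(1-6\gamma)}\log n$ for $1/22\le\gamma<1/6$.

Since $\widehat\lambda_n$ and $\lambda$ are bounded, the bounds (3.7) also hold in expectation. The minimax *expected* average squared error is therefore determined up to constants when the non-parametric term of $\rho_n(H,\log n)$ dominates. Otherwise we determine it only up to a factor $\log n$.

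The box $\mathcal T$ may be arbitrarily small. The least favourable periods are perturbations of order $1/(Hn)$ or less of commensurable ones. So exact commensurability, as assumed in the Garrido–Lu model, is a fragile basis for long forecasts. Both the fast and the slow rates also occur at periods that do not vary with $n$.

**Corollary 3.1** *Let $q=d$, $\beta\ge1$ and $1\le H_n\le n$. For a sequence of bounded forecasts $\check\lambda_n$, let $R_n(\tau)$ be the supremum of $\mathbf E[\|\check\lambda_n-\lambda\|^2_{[0,nH_n]}]$ over shapes in $\Sigma_\beta$.*

*(i) Let $\check\lambda_n=\widehat\lambda_n$. For almost every $\tau$, and for every $\tau$ with commensurable coordinates, $R_n(\tau)=O\big(n^{-2\beta/(2\beta+1)}+H_n^2(\log n)/n\big)$.*

*(ii) Compute $\rho_n$ with $r=d$. For any such forecasts and any $\gamma_n\downarrow0$, there is a dense $G_\delta$ set of $\tau\in\mathcal T$ for which $R_n(\tau)>\gamma_n\rho_n(H_n,1)$ infinitely often.*

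Finally, the factors cannot in general be allowed to vanish. Let $G\ge0$ be a non-zero smooth function of period 1 that vanishes at distance at least $1/8$ from the integers. Then $G(t)\,G(t+\frac12+\frac t{4n})$ is zero on $W_n$, while its mean square over $[0,2n]$ stays away from zero. It cannot be told from the zero intensity, even with known periods.

## 4 Auxiliary results

Let $\tau_-$ and $\tau_+$ be the smallest and largest admissible periods. The first lemma rests on the classical fact that differencing by each period annihilates a sum of periodic functions (see Laczkovich and Révész, 1989).

**Lemma 4.1** *Let $u$ be a sum of $m\le2d$ bounded complex-valued periodic functions with periods in $[\tau_-,\tau_+]$.*

*(i) If $|J|\ge4^m\tau_+$, then $\|u\|_{J+x}\le C(1+|x|/|J|)^{m-1}\|u\|_J$ for all real $x$.*

*(ii) For large $n$ and all $x\in W_n$, we have $\int_x^{x+1}|u|^2\le C\|u\|^2_{W_n}$.*

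*Proof.* For (i) we use induction on $m$, and we may take $J=[0,\ell]$. Choose a multiple $p\in[\ell/4,\ell/2]$ of the last period. Put $J'=[0,p]$ and $v=u(\cdot+p)-u$, so that $\|v\|_{J'}\le4\|u\|_J$. If $m=1$, then $v=0$. Otherwise $v$ is a sum of $m-1$ periodic functions, and so $\|v\|_{J'+ip}\le C(1+|i|)^{m-2}\|u\|_J$ for all integers $i$. In both cases, telescoping gives
$$\|u\|_{J'+kp}\le\|u\|_{J'}+\sum_{|i|\le|k|}\|v\|_{J'+ip}\le C(1+|k|)^{m-1}\|u\|_J.$$
Five intervals $J'+kp$ with $|k|\le4|x|/\ell+5$ cover $J+x$, which proves (i).

For (ii), call the periods $p_1,\dots,p_m$. Differencing by $k_1p_1,\dots,k_mp_m$ shows that, for any integers $k_j$,
$$u(t)=\sum_{\emptyset\ne S\subset\{1,\dots,m\}}(-1)^{|S|+1}u\Big(t+\sum_{j\in S}k_jp_j\Big).$$
Draw the $k_j$ independently and uniformly from $\{1,\dots,\lfloor(n-1)/(m\tau_+)\rfloor\}$. For each $S$, the interval $[x,x+1]+\sum_{j\in S}k_jp_j$ lies in $[x,x+n]$. Conditioning on all but one of these $k_j$ shows that it covers any given point with probability at most $C/n$. Squaring the identity, integrating over $[x,x+1]$ and taking expectations, we get $\int_x^{x+1}|u|^2\le C\|u\|^2_{[x,x+n]}$. Now apply (i). $\square$

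The next lemma replaces the number of periods by the local number of harmonics. It is in the spirit of Ingham inequalities with weakened gap conditions (Baiocchi, Komornik and Loreti, 2002). The shift argument in its last step is standard (cf. Ostrovskii, 2024, Proposition 2.2).

**Lemma 4.2** *Let $n$ be large, $\theta,\theta'\in\mathcal T$ and $K\ge1$. Suppose that no closed interval of length $1/n$ contains more than $m\le2d$ points of $\Lambda=\Lambda_K(\theta)\cup\Lambda_K(\theta')$; this always holds for $m=2d$. Then, for all $H\ge1$ and all $v$ in the complex span of $\{e_\nu:\nu\in\Lambda\}$,*
$$\|v\|_{[0,Hn]}\le CH^{m-1}\|v\|,\qquad\sup_{[0,Hn]}|v|\le C\sqrt K\,H^{m-1}\|v\|.$$

*Proof.* Cut $\Lambda$ into blocks at every gap longer than $1/(2dn)$. Each block $B$ has at most $m$ points, since $m+1$ consecutive ones would lie in an interval of length $1/n$. Write $v=\sum_Bv_B$ accordingly.

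Take a Schwartz function $\Phi\ge0$, with $\Phi\ge1$ on $[0,1]$, whose Fourier transform vanishes outside $[-1/(2d),1/(2d)]$. A multiple of a dilate of $\phi^2$ will do. The $v_B$ are orthogonal for each of the norms given by
$$N_x(u)^2=n^{-1}\int|u(t)|^2\,\Phi((t-x)/n)\,dt.$$
Both $v$ and the $v_B$ are sums of at most $2d$ periodic functions. For such a function $u$, Lemma 4.1(i) and the rapid decay of $\Phi$ give $c\|u\|_{I+x}\le N_x(u)\le C\|u\|_{I+x}$. Hence $\|v\|^2_{I+x}$ is comparable to $\sum_B\|v_B\|^2_{I+x}$, uniformly in $x$. Each $v_B$ is a sum of at most $m$ periodic functions, so applying Lemma 4.1(i) to it yields
$$\|v\|_{I+x}\le C(1+|x|/n)^{m-1}\|v\|. \tag{4.8}$$
Covering $[0,Hn]$ by $O(H)$ translates of $I$ proves the first bound.

Let $u_1,\dots,u_N$ be an orthonormal basis of the span, where $N\le CK$. The function $\sum_i|u_i|^2$ has average $N$ on $I$, so it is at most $N$ at some $t_0\in I$. Then $|u(t_0)|\le\sqrt N\|u\|$ for all $u$ in the span. The span is invariant under shifts, so $|v(t)|\le\sqrt N\|v\|_{I+t-t_0}$. The second bound now follows from (4.8). $\square$

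We next justify the linearization (2.3).

**Lemma 4.3** *Let $\tau\in\Theta_n$. Assume either that $\Sigma=\Sigma_\beta$ and $K$ ranges over $\mathcal K_n$, or that $\Sigma=\Sigma_{BV}$, $K$ is fixed and $n$ is large depending on $K$. On an event of probability $1-O(n^{-2})$ determined by $X_0$,*
$$\mathbf E\big[\langle Y_{i,K}-f_K,v\rangle^2\mid X_0\big]\le C\|v\|^2/n\quad\text{for all real }v\in L^2(I). \tag{4.9}$$
*Moreover, with probability $1-O(n^{-2})$, for all the $K$ in question, all $\theta,\theta'\in\Theta_n$, all $v\in V_{\theta,K}+V_{\theta',K}$ and all $z\in\mathcal Z_K$,*
$$|\langle Y_{1,K}-f_K,v\rangle|\le\delta_K\|v\|,\qquad|\langle Y_{2,K}-f_K,z\rangle|\le\epsilon_n\|z\|. \tag{4.10}$$

*Proof.* We use Bernstein's inequality (Reynaud-Bouret, 2003). For a Poisson process $Z$ on $W_n$ with intensity $\mu$ and a bounded function $\zeta$, with probability at least $1-2e^{-x}$,
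$$\Big|\int\zeta\,(dZ-\mu\,dt)\Big|\le\Big(2x\int\zeta^2\mu\Big)^{1/2}+\frac x3\sup|\zeta|. \tag{4.11}$$

We start with the pilot. Put $\tilde\lambda=e^{\tilde f}$. At most $\exp(Cn^{1/3})$ intensities compete in its definition, and one of them, $\lambda^*$, satisfies $\|\lambda^*-\lambda\|_{W_n}\le Cn^{-1/3}$. By the definition of $\tilde f$,
$$\|\tilde\lambda-\lambda\|_{W_n}^2\le\|\lambda^*-\lambda\|_{W_n}^2+\frac2n\int_0^n(\tilde\lambda-\lambda^*)(3\,dX_0-\lambda\,dt).$$
Apply (4.11) with $x=Cn^{1/3}$ to every competitor. With probability $1-O(n^{-2})$, the last term is at most $C(n^{-1/3}\|\tilde\lambda-\lambda^*\|_{W_n}+n^{-2/3})$. All log-intensities are bounded by $dL$, so $u=f-\tilde f$ then satisfies $\|u\|_{W_n}\le Cn^{-1/3}$. We work on this event, conditionally on $X_0$. By Lemma 4.1(ii),
$$\int_x^{x+1}u^2\le Cn^{-2/3}\quad\text{for all }x\in W_n. \tag{4.12}$$

The conditional mean of $Y_{i,K}$ is $\phi_K*((f+R)\mathbf 1_{W_n})$, where $R=e^u-1-u$ and $|R|\le Cu^2$. On $I$, the function $\phi_K*(f\mathbf 1_{W_n})$ differs from $f_K$ by $O(1/n)$. If $\Sigma=\Sigma_\beta$, then $u$ is bounded and Lipschitz, and (4.12) gives $|u|\le Cn^{-2/9}$ on $W_n$. Hence $\|\phi_K*(R\mathbf 1_{W_n})\|\le C\|R\|_{W_n}\le Cn^{-5/9}$. If $\Sigma=\Sigma_{BV}$, then summing (4.12) over unit intervals gives $|\phi_K*(R\mathbf 1_{W_n})|\le CKn^{-2/3}$. In both cases, the conditional mean is within $n^{-1/2}$ of $f_K$ in $L^2(I)$.

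The centred part of $\langle Y_{i,K},v\rangle$ is $\int_0^n\zeta\,(dX_i-\lambda\,dt/3)$, where $\zeta=(9/n)e^{-\tilde f}\,\phi_K*(v\mathbf 1_I)$. Young's inequality gives $\int\zeta^2\le C\|v\|^2/n$, and (4.9) follows.

For $v\in V_{\theta,K}+V_{\theta',K}$, Lemma 4.2 with $H=1$ also gives $\sup|\zeta|\le C\sqrt K\|v\|/n$. By (4.11),
$$\mathbf P\big[|\langle Y_{i,K}-f_K,v\rangle|>C\|v\|\sqrt{x/n}\ \big|\ X_0\big]\le2e^{-x}\quad\text{for }1\le x\le n/K.$$
For $i=1$, use this with $x=C(K+\log n)$ on a $1/2$-net of the unit sphere of each space $V_{\theta,K}+V_{\theta',K}$. Such a net needs at most $e^{CK}$ points, and $x\le n/K$ because $K\le n^{1/3}$. For $i=2$, condition also on $X_1$, which fixes the sets $\mathcal Z_K$, and take $x=C\log n$. The sets $\mathcal K_n$, $\Theta_n$ and $\mathcal Z_K$ have sizes polynomial in $n$, so a union bound gives (4.10). $\square$

The following lemma explains the direction (2.4). A signal that passes this one test splits into a part that lies very close to the candidate space and a part that is itself small.

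**Lemma 4.4** *Let $z$ be given by (2.4) and let $F\in V_{\theta',K}$. Suppose that $\|P_{\theta',K}(Y_{1,K}-F)\|\le\delta$ and $|\langle F,z\rangle|\le\epsilon\|z\|$. Then $F=F_1+F_2$ with $F_1,F_2\in V_{\theta',K}$ and*
$$\|F_1-P_{\theta,K}F_1\|^2+\eta^2\|F_2\|^2\le(\epsilon+2\eta\delta)^2.$$

*Proof.* Write $y=Y_{1,K}$. Consider the semi-inner product
$$[u,u']=\sum_i\min(s_i^2,\eta^2)\langle u,v_i\rangle\langle u',v_i\rangle$$
and its seminorm $[u]=[u,u]^{1/2}$. The first assumption gives $[y-F]\le\eta\delta$. The $w_i$ are orthogonal to each other and to $V_{\theta,K}$, so $\langle F,w_i\rangle=s_i^2\langle F,v_i\rangle$. Consequently $\langle F,z\rangle=[y,F]$. The weights in (2.4) are at most 1, so $\|z\|\le[y]$. Therefore
$$[y]^2=[y,F]+[y,y-F]\le(\epsilon+\eta\delta)[y],$$
and $[F]\le[y]+\eta\delta\le\epsilon+2\eta\delta$. Let $F_1$ be the component of $F$ along the $v_i$ with $s_i\le\eta$, and put $F_2=F-F_1$. The left-hand side of the asserted inequality then equals $[F]^2$. $\square$

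The last lemma is used to remove the logarithm from the consistency threshold.

**Lemma 4.5** *For every $N$ there are $M_N$ and $C_N$ with the following property. Let each of $v$ and $v'$ be a linear combination of at most $N$ functions $e_\nu$. Suppose that the frequencies of $v$ lie in $[-N,N]$ and are at distance at least 1 from those of $v'$. Then*
$$\|v\|_{[0,1]}\le C_N\max_{0\le k\le M_N}\Big|\int_0^1(v+v')(x)\,x^k\,dx\Big|.$$

*Proof.* Constants here depend only on $N$. Put $D=(2\pi\mathrm i)^{-1}d/dx$ and $Q(x)=x^N(1-x)^N$. Consider all $u$ with $\|u\|_{[0,1]}=1$ that solve an equation $\prod_{i=1}^N(D-y_i)u=0$ with all $y_i\in[-N,N]$. They form a compact subset of $C^1[0,1]$, since a normalized solution depends continuously on the $y_i$ and on its unit vector of initial data. Hence $\|Du\|_{[0,1]}\le C$ on this set. Each $uQ$ has a non-zero moment, so compactness also gives $M$ and $c>0$ with
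$$\max_{k\le M}\Big|\int_0^1uQx^k\,dx\Big|\ge c\quad\text{for all such }u. \tag{4.13}$$

Let $\mathcal D$ be the product of the operators $(D-y)/(1+|y|)$ over the frequencies $y$ of $v'$. Then $\mathcal Dv'=0$. On the span of the exponentials in $v$, which has dimension at most $N$, each factor has bounded norm and eigenvalues of modulus at least $1/(N+2)$. By Cramer's rule it has a bounded inverse there. Using (4.13), we get
$$\|v\|_{[0,1]}\le C\|\mathcal Dv\|_{[0,1]}\le C\max_{k\le M}\Big|\int_0^1\mathcal D(v+v')\,Qx^k\,dx\Big|.$$
Integrate by parts. The boundary terms vanish because of $Q$, and $Qx^k$ is replaced by a polynomial of degree at most $M+2N$ with bounded coefficients. $\square$

## 5 Proofs

In the upper bounds we may assume that $\tau\in\Theta_n$. Indeed, let $\tau^\circ$ be the grid point in the cell of $\tau$, so that $r_n(\tau^\circ)\le r_n(\tau)$. For $g\in\Sigma_{BV}$ and $T\ge1$, Fubini's theorem applied to the measure $|dg|$ gives
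$$\int_0^T|g(t/\tau_j)-g(t/\tau_j^\circ)|\,dt\le CT^2n^{-5}.$$
So rounding changes $\lambda$ by $O(n^{-3})$ on average over $[0,T]$ for $n\le T\le n^2$. If $\Sigma=\Sigma_\beta$, we round the shapes too. This makes $f$ a candidate, and the total change is $O(n^{-3})$ uniformly on $[0,n^2]$. The total variation distance between two Poisson laws is at most the $L^1$ distance between their intensities, here $O(n^{-2})$. Since $\rho_n,\psi_n\ge1/n$, these changes are negligible.

We also record a consequence of Lemma 4.2. Let $\theta,\theta'\in\Theta_n$ have resonance order at most $r$, and let $K\le n^{1/3}$. An interval of length $1/n$ contains at most $r$ points of $\Lambda_K(\theta)$. It contains at most $\min(r,q)$ further points of $\Lambda_K(\theta')$, because the known periods agree. Hence, for real or complex $v$,
$$\|v\|_{[0,Hn]}\le\begin{cases}CH^a\|v\|&\text{if $v$ has frequencies in }\Lambda_K(\theta),\\ CH^b\|v\|&\text{if $v$ has frequencies in }\Lambda_K(\theta)\cup\Lambda_K(\theta').\end{cases} \tag{5.14}$$

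**Proof of Theorem 3.1.** Necessity follows from the expectation bound in Theorem 3.3, proved independently below, since $\rho_n(H,1)\ge\min(1,H^{2b}/n)$. For sufficiency it is enough to treat $\Sigma_{BV}$. Let $H=H_n=o(n^{1/(2b)})$. Fix $K$, and let $N=N(K)$ bound the size of a union of three sets $\Lambda_K(\theta)$.

Let $\mathcal V$ be the union of the spaces $V_{\theta,K}$ with $\theta\in\Theta_n$ and $r_n(\theta)\le r$. Let $u_1\in V_{\theta_1,K}$ be a point of $\mathcal V$ nearest to $Y_{1,K}$. Then $\|u_1-f_K\|^2\le2\langle Y_{1,K}-f_K,u_1-f_K\rangle$, so $\|u_1-f_K\|\le2\delta_K$ on the event (4.10).

We now refine $u_1$. Let $\Pi$ be the projection onto the real functions in the span of $t^ke_\nu(t)$, where $k\le M_N$ and $\nu\in\Lambda_K(\theta_1)$. Let $u_2\in V_{\theta_2,K}$ minimize $\|\Pi(Y_{2,K}-u)\|$ over all $u\in\mathcal V$ with $\|u-u_1\|\le2\delta_K$. On the event (4.10), $f_K$ is feasible, and so
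$$\|\Pi(u_2-f_K)\|\le2\|\Pi(Y_{2,K}-f_K)\|=O_{\mathbf P}(n^{-1/2}). \tag{5.15}$$
The last step follows from (4.9), because $\Pi$ has bounded rank and is determined by $X_0$ and $X_1$.

Cut $\Lambda_K(\tau)\cup\Lambda_K(\theta_1)\cup\Lambda_K(\theta_2)$ into blocks at every gap longer than $3/n$. Let $v$ be a real function with frequencies in this union, and let $v_B$ be its part in the block $B$. Choose $\nu\in B$, multiply $v$ by $e_{-\nu}$ and map $I$ onto $[0,1]$. Lemma 4.5 then gives $\|v_B\|\le C_K\|v\|$. If $B$ meets $\Lambda_K(\theta_1)$, we take $\nu$ in the intersection and obtain the stronger bound $\|v_B\|\le C_K\|\Pi v\|$.

For a block that meets $\Lambda_K(\theta_1)$, statements (5.14) and (5.15) now give
$$\|(u_2-f_K)_B\|_{[0,Hn]}=O_{\mathbf P}(H^bn^{-1/2})=o_{\mathbf P}(1).$$
Other blocks exist only if $q\ge1$, and then $a<b$. For such a block, $(f_K)_B=(f_K-u_1)_B$ and $(u_2)_B=(u_2-u_1)_B$, so both have norm at most $C_K\delta_K$. By the first line of (5.14), their norms on $[0,Hn]$ are at most
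$$C_KH^a\delta_K=O\big(n^{a/(2b)-1/2}\sqrt{\log n}\big)=o(1).$$
There are at most $N$ blocks. Hence $\|u_2-f_K\|_{[0,Hn]}\to0$ in probability, uniformly over the model.

Every $g\in\Sigma_{BV}$ satisfies $\int_0^1|g(x+y)-g(x)|^2dx\le C|y|$. By Minkowski's inequality, $\|f-f_K\|^2_{[0,Hn]}\le C/K$. Truncate $u_2$ to $[-dL,dL]$ and exponentiate. The maximal risk of this forecast has upper limit at most $C/K$, with $C$ independent of $K$. Letting $K=K_n\to\infty$ slowly enough completes the proof. $\square$

**Proof of Theorem 3.2.** We work on the event (4.10). There $f$ is accepted, so the selected candidate $u=f_{\theta,g}$ has $r_n(\theta)\le r$. Fix $H\in[1,n]$ and $K\in\mathcal K_n$, and write $P=P_{\theta,K}$. By (2.5) and (4.10),
$$\|Pf_K-u_K\|\le2\delta_K,\qquad|\langle f_K-u_K,z\rangle|\le2\epsilon_n\|z\|\quad\text{for all }z\in\mathcal Z_K. \tag{5.16}$$

Choose a power of two $\eta$ with $\eta\le H^{a-b}<2\eta$, and let $z$ be the direction (2.4) with $\theta'=\tau$. It is orthogonal to $u_K\in V_{\theta,K}$, so $|\langle f_K,z\rangle|\le2\epsilon_n\|z\|$. Lemma 4.4 gives $f_K=F_1+F_2$ with $F_1,F_2\in V_{\tau,K}$, where both $\|F_1-PF_1\|$ and $\eta\|F_2\|$ are at most $2\epsilon_n+2\eta\delta_K$. Write
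$$f_K-u_K=(F_1-PF_1)+F_2-PF_2+(Pf_K-u_K).$$
Apply the second line of (5.14) to the first term, and the first line to each of the other three. We obtain
$$\|f_K-u_K\|_{[0,Hn]}\le C\Big(H^b+\frac{H^a}\eta\Big)(\epsilon_n+\eta\delta_K)+CH^a\delta_K\le C(H^b\epsilon_n+H^a\delta_K).$$

The kernel $\phi$ has integral 1 and vanishing moments of all positive orders. Hence $|f-f_K|$ and $|u-u_K|$ are at most $CK^{-\beta}$ on the whole line. Since $a\le b$, it follows that
$$\|f-u\|^2_{[0,Hn]}\le C\Big(K^{-2\beta}+\frac{H^{2a}K}n+\frac{H^{2b}\log n}n\Big).$$
If $H^{2a}\le n$, choose $K$ within a factor 2 of $(n/H^{2a})^{1/(2\beta+1)}$, which is at most $n^{1/3}$. Otherwise use $|f-u|\le2dL$. The exponential function is Lipschitz on $[-dL,dL]$, so the first bound in (3.7) follows.

Next let $t\in n^{-1}\mathbb Z\cap[0,Hn]$, and let $z\in\mathcal Z_K$ represent evaluation at $t$ on $V_{\theta,K}+V_{\tau,K}$. Lemma 4.2 with $m=b+1$ gives $\|z\|\le C\sqrt KH^b$. By (5.16) and the Lipschitz continuity of $f$ and $u$,
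$$\sup_{[0,Hn]}|f-u|\le C\big(K^{-\beta}+H^b\sqrt K\,\epsilon_n+n^{-1}\big).$$
Choose $K$ within a factor 2 of $(n/(H^{2b}\log n))^{1/(2\beta+1)}$, or use boundedness if that number is below 1. This gives the second bound in (3.7). The exceptional probability, including the effect of rounding, is $O(n^{-2})$, which is below $1/n$ for large $n$. $\square$

**Proof of Theorem 3.3.** We first choose the periods. For $j\le r$, fix a rational interior point $k_j/\nu$ of the $j$th side of $\mathcal T$, where $\nu$ and the $k_j$ are positive integers. For $j>r$, fix an admissible $\tau_j\in\sqrt2\,\mathbb Q$ and put $g_j=0$. For an integer $M\ge1$, let
$$h=\frac1{4dM},\qquad\kappa=\frac{2h}{Hn}.$$
We say that a factor $j\le r$ has *index* $i\in\{0,\dots,2d-1\}$ if $\tau_j=k_j/(\nu+i\kappa)$. For any $G$ of period 1, such a factor can have the logarithm $G((\nu+i\kappa)t)$, with the shape $g_j(y)=G(k_jy)$.

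For large $n$, every assignment of indices gives $\tau\in\mathcal T$ and $r_n(\tau)\le r$. To see the latter, consider harmonics in $[-n^{1/3},n^{1/3}]$. Those of the first $r$ periods lie within $Cn^{-2/3}$ of a fixed lattice of rationals. The non-zero harmonics of the other periods lie in a fixed lattice contained in $\sqrt2\,\mathbb Q$. They are at distance at least $cn^{-1/3}$ from the first lattice, since $|k\sqrt2-l|\ge c/|k|$ for integers $k\ne0$ and $l$. An interval of length $1/n$ with two or more harmonics thus contains only harmonics of the first $r$ periods, and at most one for each.

Let $\chi$ be smooth, supported in $[-1/2,1/2]$, with $\chi(0)=1$. For $0\le l<M$ and $m\in\{a,b\}$, define
$$G_l(y)=\alpha\sum_{k\in\mathbb Z}\chi\Big(\frac{y-\nu Hn-l/M-k}h\Big),\qquad U_l(t)=\sum_{i=0}^m(-1)^{m-i}\binom miG_l(\nu t+i\kappa t).$$
The $G_l$ have disjoint supports, so all the shapes used below belong to $\Sigma_\beta$ when $\alpha\le c_1M^{-\beta}$ and $c_1>0$ is small enough.

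The function $U_l(t)$ is an $m$th difference of $G_l$ with step $\kappa t$. On $[0,Hn]$ the step is at most $2h$. There $U_l(t)\ne0$ forces $\nu t-\nu Hn-l/M$ into $[-h/2-2mh,h/2]$ modulo 1. This arc is shorter than $1/M$, so the $U_l$ have disjoint supports in $[0,Hn]$. On $[Hn/2,Hn]$ the step is at least $h$, so all other terms vanish wherever the term $i=0$ does not. On $W_n$ the step is at most $2h/H$, so $|U_l|\le C\alpha H^{-m}$. Therefore
$$\int_0^nU_l^2\le\frac{Cn\alpha^2}{MH^{2m}},\qquad\|U_l\|^2_{[0,Hn]}\ge\frac{c\alpha^2}M,\qquad|U_0(Hn)|=\alpha. \tag{5.17}$$

For two intensities in the model, the Kullback–Leibler divergence of the observations is
$$\mathrm{KL}=\int_0^n\big(\lambda\log(\lambda/\lambda')-\lambda+\lambda'\big)\le C\int_0^n(\log\lambda-\log\lambda')^2.$$
The two error probabilities of any test between them sum to at least $e^{-\mathrm{KL}}/2$ (the Bretagnolle–Huber inequality; see Tsybakov, 2009, Chapter 2). Also, $|\lambda-\lambda'|\ge c|\log\lambda-\log\lambda'|$.

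*Two hypotheses.* Take $m=b$ and put $p=\min(r,q)$. Under $\lambda^{(0)}$, each factor $j\le r$ has index $j-1$, and its logarithm is minus the term $i=j-1$ of $U_0$. Under $\lambda^{(1)}$, each factor $j\le p$ has index $r+j-1$, and its logarithm is the term $i=r+j-1$ of $U_0$. The remaining factors of $\lambda^{(1)}$ keep their periods and equal 1. The known periods agree under the two hypotheses, and $\log\lambda^{(1)}-\log\lambda^{(0)}=U_0$.

Let $x\in\{1,\log n\}$. For the average loss take
$$M=1,\qquad\alpha=c_1\min(1,xH^{2b}/n)^{1/2}.$$
For the pointwise loss take
$$M=\big\lceil(n/(xH^{2b}))^{1/(2\beta+1)}\big\rceil,\qquad\alpha=c_1M^{-\beta}.$$
If $c_1$ is small, (5.17) gives $\mathrm{KL}\le x/4$ in both cases. Consider the test that selects the hypothesis nearer to $\check\lambda$. It shows that, under one of the hypotheses, the loss is at least $c\alpha^2$ with probability at least $e^{-x/4}/4$. This probability exceeds $1/n$ for $x=\log n$, and it is a constant for $x=1$. We have proved both pointwise statements, and both average statements with $\min(1,xH^{2b}/n)$ in place of $\rho_n(H,x)$.

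*Many hypotheses.* We use Assouad's method. Take $m=a$, give each factor $j\le r$ the index $j-1$, and let
$$M=\big\lceil(n/H^{2a})^{1/(2\beta+1)}\big\rceil,\qquad\alpha=c_1M^{-\beta},\qquad\log\lambda_\omega=\sum_l\omega_lU_l\quad(\omega\in\{0,1\}^M).$$
These intensities lie in the model and share their periods. By (5.17), $\mathrm{KL}\le1/4$ for vectors that differ in one coordinate.

Let $\lambda_{\widehat\omega}$ be the hypothesis nearest to $\check\lambda$ in $\|\cdot\|_{[0,Hn]}$, and let $S$ count the coordinates in which $\widehat\omega$ differs from the true $\omega$. Apply the testing bound to each coordinate and average over $\omega$. For some $\omega$ this gives $\mathbf E_\omega[S]\ge Me^{-1/4}/4\ge M/6$. Since $S\le M$, we have $\mathbf P_\omega[S\ge M/12]\ge1/12$. On that event, (5.17) and the disjointness of supports give
$$4\|\check\lambda-\lambda_\omega\|^2_{[0,Hn]}\ge\|\lambda_{\widehat\omega}-\lambda_\omega\|^2_{[0,Hn]}\ge c\alpha^2\ge c\min\big\{1,(H^{2a}/n)^{2\beta/(2\beta+1)}\big\}.$$
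The larger of our two lower bounds for the average loss is at least $c\rho_n(H,x)$, which proves the theorem. $\square$

**Proof of Corollary 3.1.** Commensurable periods have all their harmonics in one lattice. For almost every $\tau$, the Borel–Cantelli lemma gives $|k/\tau_i-l/\tau_j|\ge c(\tau)(|k|+|l|)^{-2}$ whenever $i\ne j$ and $(k,l)\ne(0,0)$. In both cases $r_n(\tau)=1$ for all sufficiently large $n$, and (i) follows from Theorem 3.2.

For fixed shapes, the risk of a bounded forecast is continuous in $\tau$, so $R_n$ is lower semicontinuous. Hence, for each $N$, the set
$$\bigcup_{n\ge N}\{\tau:\ R_n(\tau)>\gamma_n\rho_n(H_n,1)\}$$
is open in $\mathcal T$. It is dense, because Theorem 3.3 with $r=d$ applies to every sub-box of $\mathcal T$. Baire's theorem gives (ii). $\square$
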